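\documentclass{article}

\usepackage[left=3cm,right=3cm,bottom=4cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\CCV}{\mathrm{CCV}_{[1:T]}}

\title{A Short Proof of the Lower Bound on the Cumulative Constraint Violation of the OGD+Projection Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In constrained online convex optimization, a learner picks a point of a convex set in $\R^d$ in each of $T$ rounds, and only afterwards sees that round's convex loss and convex constraint. The learner is judged by its regret and by its cumulative constraint violation (CCV). The OGD+Projection algorithm of Vaze and Sinha has regret $O(\sqrt T)$, and Balasundaram, Mahendran and Vaze proved that its CCV can be as large as $\Omega(T^{\frac{d-1}{2d}})$. Their proof rests on an ordered packing of the sphere, built by induction on $d$. We give a short, self-contained proof of the same bound, in which one explicit formula replaces the induction and no projection has to be computed. The proof covers every initial action and every $T\ge16$.
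\end{abstract}

\section{Introduction}

An instance of constrained online convex optimization (COCO) consists of a compact convex set $\cX\subset\R^d$ and convex $G$-Lipschitz functions $f_t,g_t:\cX\to\R$ for $t=1,\dots,T$. In round $t$ the learner plays $x_t\in\cX$, and is then shown the cost function $f_t$ and the constraint $g_t(x)\le0$. The actions that satisfy the first $t$ constraints form the closed convex set
\[
S_t=\{x\in\cX : g_1(x)\le0,\dots,g_t(x)\le0\}.
\]
Every instance is required to be \emph{feasible}, meaning that $S_T\ne\varnothing$. The learner tries to keep both of the following quantities small:
\[
\mathrm{Regret}_{[1:T]}=\sum_{t=1}^T f_t(x_t)-\min_{x\in S_T}\sum_{t=1}^T f_t(x),
\qquad
\CCV=\sum_{t=1}^T \big(g_t(x_t)\big)^+,
\]
where $r^+=\max(r,0)$. This paper is about how large the second quantity can be for the OGD+Projection algorithm, which follows each online gradient descent (OGD) step by a projection onto $S_t$.

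\subsection{Prior Work}

\textbf{(A) Upper bounds:} Mahdavi, Jin and Yang \cite{MJY} traded constraint violation against regret for a constraint that does not change with time. For adversarial constraints, Sinha and Vaze \cite{SV} obtained regret $O(\sqrt T)$ together with CCV $O(\sqrt T\log T)$. Vaze and Sinha \cite{VS} then introduced OGD+Projection, and proved that it has regret $O(\sqrt T)$ and a CCV controlled by the geometry of the sets $S_t$. Its CCV was later bounded by $O(T^{1/3})$ for $d=2$ \cite{BMVupper} and by $O(\sqrt T)$ for each fixed $d$ \cite{SS}. Using a different algorithm, based on nested convex body chasing, Sarkar and Chakrabartty \cite{SC} obtained regret and CCV $O(\sqrt T)$ with constants polynomial in $d$.

\textbf{(B) Lower bounds:} The bound $\Omega(T^{\frac{d-1}{2d}})$ on the CCV of OGD+Projection is due to Balasundaram, Mahendran and Vaze \cite{BMV}, and theirs is the only earlier proof we know. They place well-separated points on concentric spheres, use linear costs to lead the algorithm through these points from the outside in, and cut off each point with a halfspace when the algorithm reaches it. All moves are given the same number of rounds, so every point must be close to its predecessor. This is achieved by an ordered packing of the sphere, constructed by induction on $d$ \cite[Theorem~2]{BMV}, and by rotating each sphere to line up with the previous one. Halfspace cuts through a sequence of target points also give the planar lower bound on movement in \cite[Section~4.2]{SC}, for a model with a fixed objective.

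\subsection{Our Contributions}

We give a simpler proof of the lower bound of \cite{BMV}. The plan of visiting and cutting off points on concentric spheres is theirs, but we use none of their results. Three observations remove most of the work.
\begin{enumerate}
\item \emph{An integer grid suffices.} We lift one grid onto spheres whose squared radii are equally spaced. A single identity then shows that each cut spares all later points, with no angles or spherical caps.
\item \emph{Only the total length of the route matters.} We read the grid in lexicographic order and allow a jump across the whole domain after each row. This costs only a constant factor, and makes both the induction on $d$ and the rotations unnecessary.
\item \emph{Projections only help.} The next point is feasible, so projecting cannot move the algorithm away from it. We therefore need not know the trajectory between the points.
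\end{enumerate}
The tools themselves are classical. Sweeping row by row is the usual way to get a short path through many points \cite{Few}, and the property of projections is the one used in the regret analysis of OGD \cite{Zinkevich}.

As a by-product, the constant in the bound improves from $2^{-\Omega(d^2)}$ in \cite{BMV} to $1/(32d)$. A small change makes it $1/96$ in every dimension (Remark~\ref{rem:absolute}).

\section{OGD+Projection Algorithm \cite{VS}}

Write $\|\cdot\|$ for the Euclidean norm, $\BB(0,D)$ for the closed ball of radius $D$ about the origin, and $\PP_S$ for the Euclidean projection onto a nonempty closed convex set $S$. On a domain of diameter $2D$, the OGD+Projection algorithm $\cA$ starts from some $x_1\in\cX$ and updates
\begin{equation}\label{eqn:algorithm}
y_t=x_t-\eta_t\nabla f_t(x_t),\qquad x_{t+1}=\PP_{S_t}(y_t),\qquad \eta_t=\frac{2D}{G\sqrt t}.
\end{equation}
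We prove the following explicit form of \cite[Theorem~1]{BMV}.

\begin{theorem}\label{thm:main}
Let $d\ge2$, $T\ge16$ and $D,G>0$, and let $\cX=\BB(0,D)\subset\R^d$. For every initial action $x_1\in\cX$, there is a feasible COCO instance with $G$-Lipschitz affine functions $f_t,g_t$ on which $\cA$ has
\[
\CCV\ \ge\ \frac{GD}{32d}\,T^{\frac{d-1}{2d}}.
\]
\end{theorem}

For $d=1$ the exponent is zero and the bound is trivial: by symmetry assume $x_1\ge0$, take $g_1(x)=G(x+D)$, and let all other functions vanish.

The points that $\cA$ will be made to visit come from the next lemma, which is proved in Section~\ref{sec:points}.

\begin{lemma}\label{lem:points}
Let $d\ge2$ and $n\ge1$ be integers, and let $\delta=1/(2dn^2)$. There are points $z_1,\dots,z_{n^{d+1}}\in\BB(0,1)\subset\R^d$ such that:
\begin{enumerate}
\item $\|z_p\|^2\ge\delta$ for all $p$, and $z_p^\top(z_p-z_q)\ge\delta$ whenever $p<q$.
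\item $\sum_{p=1}^{Rn}\|z_p-z_{p-1}\|\le4R$ for every $z_0\in\BB(0,1)$ and every integer $1\le R\le n^d$.
\end{enumerate}
\end{lemma}

\subsection{Construction of the constraint and cost functions}

We may assume $D=G=1$. Indeed, replacing $x_1$ by $Dx_1$ and each function $h$ of such an instance by $GD\,h(\cdot/D)$ multiplies the actions in \eqref{eqn:algorithm} by $D$ and the CCV by $GD$. Set
\[
n=\big\lceil T^{1/(2d)}\big\rceil,\qquad R=\big\lfloor\sqrt T/4\big\rfloor,\qquad P=Rn.
\]
Since $d\ge2$ and $T\ge16$,
\begin{equation}\label{eqn:parameters}
n\le2T^{1/(2d)}\le\sqrt T
\qquad\text{and}\qquad
\sqrt T/8\le R\le\sqrt T/4\le n^d.
\end{equation}
Let $z_0=x_1$, and take $\delta$ and the first $P$ points $z_1,\dots,z_P$ from Lemma~\ref{lem:points}.

\paragraph{Phases.} Each move gets a number of rounds that depends on its length. Let $\tau_0=1$ and
\begin{equation}\label{eqn:phases}
\tau_p=\tau_{p-1}+1+\left\lfloor\frac{\sqrt T}{2}\,\|z_p-z_{p-1}\|\right\rfloor,\qquad p=1,\dots,P.
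\end{equation}
Phase $p$ consists of the rounds $\tau_{p-1}\le t<\tau_p$. The phases fit in the horizon, because Lemma~\ref{lem:points}(2) and \eqref{eqn:parameters} give
\[
\tau_P\le1+Rn+2R\sqrt T\le1+3R\sqrt T\le1+3T/4\le T.
\]

\paragraph{Constraint functions.} Let
\begin{equation}\label{eqn:constraints}
g_{\tau_p}(x)=\delta-z_p^\top(z_p-x),\qquad p=1,\dots,P,
\end{equation}
and let $g_t\equiv0$ in all other rounds. These functions are affine and $1$-Lipschitz. By Lemma~\ref{lem:points}(1), the constraint $g_{\tau_p}\le0$ holds at the origin and at every $z_q$ with $q>p$. Hence the instance is feasible, and
\begin{equation}\label{eqn:target}
z_p\in S_t\qquad\text{for all }t<\tau_p.
\end{equation}

\paragraph{Cost functions.} In each round $t$ of phase $p$, pull the algorithm towards $z_p$ with the $1$-Lipschitz linear cost
\begin{equation}\label{eqn:costs}
f_t(x)=\frac{(x_t-z_p)^\top x}{\max(\|x_t-z_p\|,\eta_t)}.
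\end{equation}
Let $f_t\equiv0$ for $t\ge\tau_P$. The action $x_t$ is determined by the earlier rounds, so this defines a fixed sequence of functions.

\subsection{Completing the Proof of Theorem~\ref{thm:main}}

\begin{proof}
We show by induction that $x_{\tau_p}=z_p$ for $0\le p\le P$. For $p=0$ this is the definition of $z_0$. Let $p\ge1$, and let $t$ be a round of phase $p$. By \eqref{eqn:costs}, the gradient step moves $x_t$ straight towards $z_p$ by the distance $\min(\eta_t,\|x_t-z_p\|)$. Projection onto a closed convex set does not increase the distance to any point of that set, so \eqref{eqn:target} and $\eta_t\ge2/\sqrt T$ give
\[
\|x_{t+1}-z_p\|\le\|y_t-z_p\|\le\Big(\|x_t-z_p\|-\frac{2}{\sqrt T}\Big)^+.
\]
The phase starts at $x_{\tau_{p-1}}=z_{p-1}$, and by \eqref{eqn:phases} it lasts more than $\frac{\sqrt T}{2}\|z_p-z_{p-1}\|$ rounds. It therefore ends with $x_{\tau_p}=z_p$.

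By \eqref{eqn:constraints}, the violation in each of the rounds $\tau_1,\dots,\tau_P$ is thus exactly $\delta$. Using \eqref{eqn:parameters},
\[
\CCV\ge P\delta=\frac{R}{2dn}\ge\frac{\sqrt T/8}{4d\,T^{1/(2d)}}=\frac{1}{32d}\,T^{\frac{d-1}{2d}}.\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:points}}\label{sec:points}

\paragraph{Construction of the points.} Let $s=dn^2$, so that $\delta=1/(2s)$. For $k\in\{1,\dots,n^2\}$ and $a\in\{1,\dots,n\}^{d-1}$ we have $k+\|a\|^2\le s$, so we can define
\[
z(k,a)=\frac{1}{\sqrt s}\Big(a_1,\ \dots,\ a_{d-1},\ \sqrt{s-k-\|a\|^2}\Big).
\]
List these $n^{d+1}$ points as $z_1,z_2,\dots$ in the lexicographic order of $(k,a_1,\dots,a_{d-1})$. Their squared norms are $\|z(k,a)\|^2=1-k/s\in[\frac12,1]$. In particular, they lie in the unit ball and $\|z_p\|^2\ge\delta$.

\paragraph{Separation from later points.} Let $p<q$, with $z_p=z(k,a)$ and $z_q=z(k',a')$. Then $k'-k$ and $\|a-a'\|^2$ are nonnegative integers, and they are not both zero. Dropping the last coordinate of $z_p-z_q$, we get
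\begin{equation}\label{eqn:separation}
2z_p^\top(z_p-z_q)=\|z_p\|^2-\|z_q\|^2+\|z_p-z_q\|^2\ge\frac{(k'-k)+\|a-a'\|^2}{s}\ge\frac1s=2\delta.
\end{equation}
This proves the first property.

\paragraph{Length of the route.} Split the list into \emph{rows} of $n$ consecutive points, so that $a_{d-1}$ is the only index that changes within a row. Along a row, coordinate $d-1$ of the point increases within $[0,1]$, coordinate $d$ decreases within $[0,1]$, and the other coordinates stay fixed. So the steps inside a row have total length at most $2$. The step that enters a row has length at most $2$, the diameter of the ball. The route from $z_0$ through the first $R$ rows therefore has length at most $4R$, which is the second property. \qed

\begin{remark}\label{rem:absolute}
The factor $32d$ in Theorem~\ref{thm:main} can be replaced by $96$. There is nothing to prove for $d\le3$. For $d>3$, take a maximal set of points at pairwise distance at least $1$ in $\BB(0,n)\subset\R^{d-2}$. The unit balls about these points cover $\BB(0,n)$, so by the standard comparison of volumes there are at least $n^{d-2}$ points. Let $(a_1,\dots,a_{d-2})$ range over $n^{d-2}$ of them, in any fixed order, instead of over the grid. Now $k+\|a\|^2\le3n^2$, so we may take $s=3n^2$ and $\delta=1/(6n^2)$. Distinct vectors $a,a'$ still satisfy $\|a-a'\|\ge1$, so \eqref{eqn:separation} holds, and the rest of the proof is unchanged.
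\end{remark}

\end{document}
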